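\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide,tcolorbox}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathcal P_2}
\newcommand{\UU}{\mathcal U}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\KK}{\mathcal K}
\newcommand{\II}{\mathcal I}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{A necessary and sufficient feedback optimality condition\\
for control of nonlocal continuity equations}
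\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pogodaev and Staritsyn derived a feedback necessary optimality condition for free-endpoint control of nonlocal continuity equations: a Hamiltonian residual, built from the solution of a linear transport equation, vanishes along every trajectory of the associated feedback. This condition implies neither local optimality nor Pontryagin's principle. We strengthen it to a criterion of global optimality. We keep the hypotheses on the dynamics (generalized controls and a bounded field with bounded Lipschitz derivatives) and allow any continuous terminal cost $\ell$. A control is optimal if and only if, for every test function $\phi$ taken as the terminal datum of the same transport equation, the residual does not exceed the oscillation of $\phi-\ell$. The supremum of the excess equals the optimality gap. This holds for the original feedback rule, with all of its solutions admitted, and for a damped rule with a unique solution. The main step shows that, whatever the reference control, the terminal states produced by the damped rule are dense in the reachable set.
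\end{abstract}

\noindent\textbf{Keywords:} Optimal control, Global optimality, Feedback conditions, Exact increment formulas, Nonlocal continuity equations

\tableofcontents

\section{Introduction}

Dynamic programming decides whether a control is optimal, at the price of a nonlinear Hamilton--Jacobi equation. Pontryagin's Maximum Principle (PMP) needs only a linear adjoint equation, but it is merely necessary. The purpose of this paper is to show that a \emph{linear} equation, attached to the tested control alone, already characterizes global optimality.

We start from the feedback necessary optimality condition (FNOC) of Pogodaev and Staritsyn \cite[Theorem~3.22]{PS25}, which they describe as a condition of order ``infinity''. It discards some non-optimal extremals, but, as its authors note, it is not sufficient. We prove that what it lacks is stability under perturbations of the cost.

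\subsection{Main ideas}

Consider first the problem of minimizing $\II[u]=\ell(x_T)$ subject to $\dot x=f_t(x,u_t)$ in $\R^n$, with a fixed initial state. Let $\bar\Phi$ be the flow of a reference control $\bar u$. For any terminal datum $\phi$, the \emph{super-adjoint} $\bar{\bm p}^\phi_t=\phi\circ\bar\Phi_{t,T}$ solves the linear transport equation
\begin{equation}\label{transport}
\partial_t\bm p+\nabla\bm p\cdot f_t(\cdot,\bar u_t)=0,\qquad \bm p_T=\phi .
\end{equation}
Put $\bar H^\phi_t(x,a)=\nabla\bar{\bm p}^\phi_t(x)\cdot f_t(x,a)$. A \emph{comparison control} is a control $u$ that minimizes $\bar H^\phi_t(x_t,\cdot)$ along its own trajectory. Its \emph{residual} is
\[
\Res^\phi[u]=\int_0^T\big(\bar H^\phi_t(x_t,\bar u_t)-\bar H^\phi_t(x_t,u_t)\big)\,dt\ \ge 0 .
\]
The FNOC says that $\Res^\ell[u]=0$ if $\bar u$ is optimal. Our main result, proved for nonlocal continuity equations, is the identity
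\begin{equation}\label{intro-gap}
\II[\bar u]-\min\II=\sup_{\phi,\,u}\big\{\Res^\phi[u]-\osc(\phi-\ell)\big\}.
\end{equation}
Here $u$ runs over the comparison controls of $\phi$, and $\osc=\sup-\inf$ is taken over an explicit compact set containing all trajectories. Thus $\bar u$ is optimal exactly when $\Res^\phi[u]\le\osc(\phi-\ell)$ for all such $\phi$ and $u$. The FNOC is the case $\phi=\ell$.

Pointwise minimization may have many solutions. We therefore prove \eqref{intro-gap} also for a damped rule, in which $\phi$ determines $u$ through a well-posed Cauchy problem. This requires showing that solutions of \eqref{transport} can steer the system close to any reachable state. The argument has three parts.

\begin{enumerate}
\item A process is described by the curve $\gamma_t=\bar\Phi_{t,T}(x_t)$. In these coordinates the control $\bar u$ means rest, and a solution of \eqref{transport} is a function $\phi$ independent of time. To generate a given extremal by feedback, we must prescribe $\nabla\phi$ along $\gamma$. This is impossible in general, since $\gamma$ may return to a point with a different costate.

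\item We approach the target by a control that minimizes an $L^1$-type price for deviating from $\bar u$. Any piece of $\gamma$ can be replaced by rest. Hence the price of that piece is at most a constant times the distance between its ends. The same price bounds the variation of the costate.

\item The exact increment formula turns this ``chord-arc'' inequality into Whitney's compatibility conditions. We then glue the local data into a single function $\phi$.
\end{enumerate}

\subsection{Plan of the paper. Contribution and earlier work}

Section~\ref{sec:ex} shows what the FNOC can miss. Section~\ref{sec:mf} sets up the mean-field problem and states the criterion (Theorem~\ref{thm:main}), its local version (Theorem~\ref{thm:local}) and the density result (Theorem~\ref{thm:univ}). They are proved in Sections~\ref{sec:univ} and~\ref{sec:crit}. Section~\ref{sec:restart} is a quantitative complement for regular costs: if the initial state is varied instead of the terminal datum, $k$ runs of the original rule certify optimality up to $O(1/k)$, and this order is sharp. Estimates for flows are collected in Appendix~\ref{app}.

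The FNOC was obtained for ordinary systems in \cite{PS24}, and for measure-valued and metric-space systems in \cite{PS25}. Later papers \cite{PSS25,CPSA25,CPSA26} carry the increment formula, with the resulting necessary conditions or descent methods, to equations in Banach spaces. The subject goes back to Dykhta's feedback minimum principle \cite{Dykhta15,Dykhta22}. There the function generating the feedback is already allowed to vary, among solutions of a Hamilton--Jacobi inequality. Damping by projection is a standard device of nonlocal improvement methods; see the survey \cite{ADS09}.

Known characterizations of global optimality are of a different kind. They use subsolutions of the Hamilton--Jacobi equation \cite{Vinter93}, or the PMP on a whole level set together with a nondegeneracy assumption \cite{CHL98}. We have not found \eqref{intro-gap} or Theorem~\ref{thm:univ} in the literature, even for ordinary differential equations.

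Several tools are borrowed. The penalization is in the spirit of Ekeland \cite{Ekeland74}. Gluing by an infimum of paraboloids comes from $C^{1,1}$ extension theory; see \cite{ALM18}. Whitney extension was used to realize a given curve as a gradient orbit in \cite{DL18}. The lift to random variables is due to P.-L.~Lions, and smoothing through empirical measures can be found in \cite{CM23}. The backward induction in Section~\ref{sec:restart} is a continuous-time relative of that in \cite{BKNS03}.

\subsection{Notations}

We write $I=[0,T]$ and $\PP=(\mathcal P_2(\R^n),W_2)$. The symbol $\Lip$ always refers to the bounded metric $d=\min\{W_2,1\}$.

The control set $U$ is a compact metric space. The class $\UU$ of generalized controls consists of the measurable maps $u\colon I\to\mathcal P(U)$. It carries the usual compact metrizable topology, in which $u\mapsto\int_I\int_Uc_t\,du_t\,dt$ is continuous for every bounded Carath\'eodory function $c$. Functions of $a\in U$ are extended linearly to signed measures on $U$.

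Elements of $\HH=L^2([0,1];\R^n)$ are regarded as random variables. We denote by $[X]$ the law of $X$, by $\|\cdot\|_p$ the $L^p$ norms, and by $\langle\cdot,\cdot\rangle$ the scalar product. Every transport plan between elements of $\PP$ is the law of a pair in $\HH^2$.

\section{Classical setup: two examples}\label{sec:ex}

In both examples $T=1$, $U=[-1,1]$, $x(0)=0$ and $\bar u\equiv0$. They fit the framework of Section~\ref{sec:mf}, with a Dirac initial measure, once the data are cut off far from the reachable set.

\begin{example}[The FNOC does not imply the PMP]
Let $\dot x_1=a$, $\dot x_2=(x_1-t/2)a$ and $\ell=x_2$. Then $\bar H^\ell_t=ea$, where $e=x_1-t/2$. Along a comparison process, $e\dot e=-|e|-e/2\le0$. Hence $e\equiv0$, and the FNOC holds. Along the reference trajectory the Hamiltonian equals $-ta/2$, which is not minimized by $a=0$.
\end{example}

\begin{example}[The FNOC and the PMP do not imply local optimality]
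Let $\dot x_1=a$, $\dot x_2=-x_1^2$ and $\ell=2x_1^2+x_2$. Then $\bar{\bm p}^\ell_t=(1+t)x_1^2+x_2$. Every comparison control keeps $x_1\equiv0$, and both conditions hold. Yet any nonzero excursion with $x_1(1)=0$ has negative cost.

Another terminal datum finds such an excursion. For $\phi=\frac23x_1^3+x_2$, the coefficient of $a$ in $\bar H^\phi_t$ is $2x_1(x_1-1+t)$. So $x_1=\min\{t,1-t\}$ gives a comparison process, and its cost is $-1/12$.
\end{example}

\section{Mean-field setup}\label{sec:mf}

Given $\vartheta\in\PP$ and a continuous function $\ell\colon\PP\to\R$, we minimize $\II[u]=\ell(\mu^u_T)$ over $u\in\UU$, where
\begin{equation}\label{pde}
\partial_t\mu_t+\operatorname{div}\big(F_t(\cdot,\mu_t,u_t)\,\mu_t\big)=0,\qquad\mu_0=\vartheta .
\end{equation}

\subsection{Test functions}

A flat derivative of $\phi\colon\PP\to\R$ is a continuous map $\frac{\delta\phi}{\delta\mu}\colon\PP\times\R^n\to\R$ such that
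\[
\phi(\mu_1)-\phi(\mu_0)=\int_0^1\!\!\int\frac{\delta\phi}{\delta\mu}\big((1-\tau)\mu_0+\tau\mu_1,y\big)\,d(\mu_1-\mu_0)(y)\,d\tau .
\]
As in \cite{PS25}, the class $\DD$ of \emph{test functions} consists of those $\phi$ which have a bounded flat derivative whose $y$-gradient $\bm\nabla\phi(\mu,y)$ is bounded and Lipschitz.

Test functions are bounded and form an algebra, stable under composition with smooth real functions. This algebra contains the \emph{polynomials} $\mu\mapsto\int f\,d\mu^{\otimes N}$ with $f\in C_b^\infty(\R^{nN})$. By the Stone--Weierstrass theorem, $\DD$ is dense in $C(K)$ for every compact $K\subset\PP$. In particular, two disjoint compact sets admit a \emph{cutoff}: a test function with values in $[0,1]$, equal to $0$ on the first set and to $1$ on the second.

A larger class is convenient in the proofs.

\begin{definition}
We write $\phi\in\EE$ if there are a constant $c$ and a map $\nabla\phi\colon\HH\to\HH$ such that, for all $X,Y\in\HH$,
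\[
|\phi([X])|\le c,\quad\|\nabla\phi(X)\|_\infty\le c,\quad
\big|\phi([Y])-\phi([X])-\langle\nabla\phi(X),Y-X\rangle\big|\le c\|Y-X\|_2^2 .
\]
The least such $c$ is denoted by $\|\phi\|_\EE$.
\end{definition}

\subsection{Regularity assumptions}

The following hypotheses on the field are those of \cite[Section~3]{PS25}. They are in force throughout.

\begin{tcolorbox}
\textbf{Assumption (A).}
\begin{itemize}
\item $F\colon I\times(\R^n\times\PP\times U)\to\R^n$ is a Carath\'eodory map, and $|F|\le M$.
\item The derivatives $DF=D_xF$ and $\bm DF=D_y\frac{\delta F}{\delta\mu}$ exist, are bounded by $M$, and are $M$-Lipschitz in $(x,\mu,y)$ for all $t\in I$ and $a\in U$.
\end{itemize}
\end{tcolorbox}

The field is then bounded and Lipschitz in $(x,\mu)$. Equation \eqref{pde} is therefore uniquely solvable by characteristics from any initial position, in both time directions; see \cite{PR13} and \cite[Proposition~3.9]{PS25}. We denote its flow by $\Phi^u_{s,t}$, $s,t\in I$. Put
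\[
\KK_c=\{[X+\xi]\colon[X]=\vartheta,\ \|\xi\|_\infty\le c\},\qquad\KK=\KK_{MT}.
\]
These sets are closed and have uniformly integrable second moments, so they are compact. All trajectories of \eqref{pde} lie in $\KK$. Unless stated otherwise, constants $C$ depend only on $M$ and $T$.

\begin{lemma}\label{lem:flow}
We have $\DD\subset\EE$. For $\phi\in\EE$,
\[
\Lip\phi\le2\|\phi\|_\EE,\qquad\|\phi\circ\Phi^u_{s,t}\|_\EE\le C\|\phi\|_\EE .
\]
The maps $\Phi^u_{s,t}$ are $C$-Lipschitz, and $u\mapsto\Phi^u_{s,\cdot}(\mu)$ is continuous from $\UU$ to $C(I;\PP)$.
\end{lemma}

In particular, $\II$ attains its minimum. This lemma and the next one are proved in Appendix~\ref{app}.

\subsection{Exact increment formula}

Fix $\bar u\in\UU$, with flow $\bar\Phi$ and trajectory $\bar\mu$. For $\phi\in\EE$, let $\bar{\bm p}^\phi_t=\phi\circ\bar\Phi_{t,T}$ and
\[
\bar H^\phi_t(\mu,a)=\frac d{d\tau}\Big|_{\tau=0}\bar{\bm p}^\phi_t\big((\id+\tau F_t(\cdot,\mu,a))_\sharp\mu\big).
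\]
In the notation of \cite{PS25}, this is $\langle\bm\nabla\bar{\bm p}^\phi_t(\mu),F_t(\mu,a)\rangle_\mu$.

The \emph{switching curve} of $u$ is $\gamma^u_t=\bar\Phi_{t,T}(\mu^u_t)$. It appears in the geometric interpretation of the FNOC in \cite[Section~4.2.6]{PS25}. The point $\gamma^u_t$ is the terminal state reached by switching from $u$ to $\bar u$ at time $t$. Thus $\gamma^u$ lies in $\KK$ and joins $\bar\mu_T$ to $\mu^u_T$. In these coordinates, the flow and the Hamiltonian increment are
\[
\Gamma^u_{s,t}=\bar\Phi_{t,T}\circ\Phi^u_{s,t}\circ\bar\Phi_{T,s},\qquad
h^\phi_t(\nu,a)=\bar H^\phi_t\big(\bar\Phi_{T,t}(\nu),\delta_a-\bar u_t\big).
\]
Note that $\Gamma^{\bar u}_{s,t}=\id$ and $h^\phi_t(\nu,\bar u_t)=0$.

\begin{lemma}\label{lem:incr}
For each $(t,\nu,a)$ there are $Y,\xi\in\HH$ with $[Y]=\nu$ and $\|\xi\|_\infty\le C$ such that
\begin{equation}\label{dirder}
h^\phi_t(\nu,a)=\frac d{d\tau}\Big|_{\tau=0}\phi([Y+\tau\xi])\qquad\text{for all }\phi\in\EE .
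\end{equation}
The function $h^\phi$ is Carath\'eodory, and for $s\le t$,
\begin{gather}
|h^\phi_t(\nu,a)|\le C\Lip\phi,\qquad\Lip h^\phi_t(\cdot,a)\le C\|\phi\|_\EE,\label{hlip}\\
\phi(\Gamma^u_{s,t}\nu)-\phi(\nu)=\int_s^th^\phi_\tau(\Gamma^u_{s,\tau}\nu,u_\tau)\,d\tau,\label{exact}\\
W_2(\Gamma^u_{s,t}\nu,\Gamma^{u'}_{s,t}\nu')\le C\Big(W_2(\nu,\nu')+\int_s^t\|u_\tau-u'_\tau\|_{TV}\,d\tau\Big).\label{stab}
\end{gather}
\end{lemma}

By \eqref{dirder}, the map $\phi\mapsto h^\phi$ is linear and obeys the product and chain rules. Formula \eqref{exact} is the exact increment formula of \cite{PS25}. It gives
\begin{equation}\label{res}
\Res^\phi[u]:=\int_I\big(\bar H^\phi_t(\mu^u_t,\bar u_t)-\bar H^\phi_t(\mu^u_t,u_t)\big)\,dt=\phi(\bar\mu_T)-\phi(\mu^u_T).
\end{equation}

\subsection{Comparison controls}

Fix a measure $\pi\in\mathcal P(U)$ with full support, and set
\[
R=\Big\{r\in L^2_\pi\colon r\ge0,\ \int r\,d\pi\le1\Big\},\qquad\rho(r)=\int\Big(r+\frac{r^2}2\Big)d\pi .
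\]
Let $\Pi$ be the metric projection of $L^2_\pi$ onto the closed convex set $R$. A measurable map $r\colon I\to R$ defines the control
\[
u[r]_t=\Big(1-\int r_t\,d\pi\Big)\bar u_t+r_t\pi .
\]
We write $\gamma^r=\gamma^{u[r]}$ and $h^\phi_t(\nu,r_t)=\int h^\phi_t(\nu,a)\,r_t(a)\,d\pi(a)$. The latter equals $h^\phi_t(\nu,u[r]_t)$. Since $\|u[r]_t-u[r']_t\|_{TV}\le2\|r_t-r'_t\|_{L^1_\pi}$, estimate \eqref{stab} with $u'=\bar u$ gives
\begin{equation}\label{speed}
W_2(\gamma^r_s,\gamma^r_t)\le C\int_s^t\rho(r_\tau)\,d\tau .
\end{equation}

\begin{definition}
Let $\phi\in\EE$. The set $\UU_0(\phi)$ of \emph{comparison controls} consists of all $u\in\UU$ such that
\[
\bar H^\phi_t(\mu^u_t,u_t)=\min_{a\in U}\bar H^\phi_t(\mu^u_t,a)\quad\text{for a.e. }t .
\]
For $\epsilon>0$, the set $\UU_\epsilon(\phi)$ of \emph{damped comparison controls} consists of all $u[r]$ such that $r_t$ minimizes $h^\phi_t(\gamma^r_t,\cdot)+\epsilon\rho$ over $R$ for a.e. $t$. Equivalently,
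\begin{equation}\label{damped}
r_t=\Pi\big(-\epsilon^{-1}h^\phi_t(\gamma^r_t,\cdot)-1\big).
\end{equation}
\end{definition}

The damped rule keeps $\bar u_t$ unless some control value lowers the Hamiltonian by more than $\epsilon$. For every $\epsilon\ge0$ and $u\in\UU_\epsilon(\phi)$, the integrand in \eqref{res} is nonnegative.

\begin{lemma}\label{lem:comp}
The controls $u[r]$ with $r$ bounded on $I\times U$ are dense in $\UU$. For $\phi\in\EE$ and $\epsilon>0$, the set $\UU_\epsilon(\phi)$ has exactly one element. Its limit points as $\epsilon\to0$ belong to $\UU_0(\phi)$, which is therefore nonempty. The same holds for processes starting from any position $(s,\mu)$.
\end{lemma}

\begin{proof}
\textbf{1.} Given $v\in\UU$, let $r_t(a)=\int\pi(B(a',\delta))^{-1}\bm1_{B(a',\delta)}(a)\,dv_t(a')$, where $B$ denotes a ball in $U$. This function is bounded, because $U$ is compact and $\pi$ has full support. Moreover, $u[r]_t=r_t\pi\to v_t$ weakly as $\delta\to0$.

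\textbf{2.} Denote the right-hand side of \eqref{damped} by $(\mathcal Tr)_t$. By \eqref{hlip} and \eqref{stab}, $\|(\mathcal Tr)_t-(\mathcal Tr')_t\|\le c\int_0^t\|r_\tau-r'_\tau\|\,d\tau$ in the norm of $L^2_\pi$. So a power of $\mathcal T$ is a contraction of $L^1(I;R)$.

\textbf{3.} Let $u^\epsilon\in\UU_\epsilon(\phi)$ converge to $u$ along a sequence $\epsilon\to0$. For bounded $r$,
\[
\int_Ih^\phi_t(\gamma^{u^\epsilon}_t,u^\epsilon_t)\,dt\le\int_I\big(h^\phi_t(\gamma^{u^\epsilon}_t,r_t)+\epsilon\rho(r_t)\big)\,dt .
\]
Passing to the limit and using Step 1, we get $\int_Ih^\phi_t(\gamma^u_t,u_t-v_t)\,dt\le0$ for all $v\in\UU$. It remains to take for $v$ a measurable pointwise minimizer.
\end{proof}

\subsection{Feedback criteria of optimality}

\begin{theorem}[Feedback criterion]\label{thm:main}
Assume {\rm(A)}, let $\ell$ be continuous, and fix $\bar u\in\UU$ and $\epsilon\ge0$. Then
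\begin{equation}\label{gap}
\II[\bar u]-\min_\UU\II=\sup_{\phi\in\DD}\ \sup_{u\in\UU_\epsilon(\phi)}\big\{\Res^\phi[u]-\osc_\KK(\phi-\ell)\big\}.
\end{equation}
In particular, $\bar u$ is globally optimal if and only if
\begin{equation}\label{crit}
\int_I\big(\bar H^\phi_t(\mu^u_t,\bar u_t)-\bar H^\phi_t(\mu^u_t,u_t)\big)\,dt\le\osc_\KK(\phi-\ell)
\end{equation}
for all $\phi\in\DD$ and $u\in\UU_\epsilon(\phi)$.
\end{theorem}

Take $\ell\in\DD$, $\epsilon=0$ and $\phi=\ell$. Then \eqref{crit} forces the nonnegative integrand to vanish a.e., and \eqref{res} gives $\II[u]=\II[\bar u]$. This is precisely \cite[Theorem~3.22]{PS25}.

We call $\bar u$ a \emph{strong local minimizer} if $\II[\bar u]\le\II[v]$ whenever $\max_tW_2(\mu^v_t,\bar\mu_t)$ is small enough.

\begin{theorem}[Local version]\label{thm:local}
Assume {\rm(A)}, and let $\ell\in\DD$.
\begin{enumerate}
\item Fix $\epsilon\ge0$. Then $\bar u$ is a strong local minimizer if and only if $\bar\mu_T$ has an open neighborhood $O$ such that \eqref{crit} holds for all $\phi\in\DD$ and all $u\in\UU_\epsilon(\phi)$ with $\gamma^u(I)\subset O$.
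\item Let $\alpha>0$. Suppose that \eqref{crit} holds for all $\phi\in\DD$ with $\sup|\phi-\ell|<\alpha$ and all $u\in\UU_0(\phi)$. Then $\bar u$ is a strong local minimizer. The same is true with $\bigcup_{0<\epsilon<\alpha}\UU_\epsilon(\phi)$ in place of $\UU_0(\phi)$.
\end{enumerate}
\end{theorem}

So \eqref{crit}, tested only on uniformly small perturbations of the cost, implies every necessary condition for a strong local minimum, of whatever order. Both theorems rest on the following fact, which does not involve the cost.

\begin{theorem}[Universality]\label{thm:univ}
Assume {\rm(A)}. Let $\bar u,v\in\UU$ and $\epsilon,\eta>0$, and let $O\subset\PP$ be an open set containing $\gamma^v(I)$. There is a polynomial $\phi$ such that the unique control $u\in\UU_\epsilon(\phi)$ satisfies
\[
W_2(\mu^u_T,\mu^v_T)<\eta,\qquad\gamma^u(I)\subset O .
\]
\end{theorem}

In particular, the transport equation of an arbitrary control has solutions whose damped feedback comes arbitrarily close to the global minimum in one run.

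\section{Universality of the transport equation}\label{sec:univ}

\subsection{Gluing and smoothing}

\begin{lemma}\label{lem:glue}
Let $\gamma_s$, $s\in I$, be points of a metric space $(\mathcal X,d)$, and let $Q_s$ be uniformly bounded real functions on $\mathcal X$. Suppose that, for some $L>0$ and all $s,t$,
\begin{equation}\label{whitney}
\Lip(Q_t-Q_s)\le L\,d(\gamma_s,\gamma_t),\qquad|(Q_t-Q_s)(\gamma_s)|\le L\,d(\gamma_s,\gamma_t)^2 .
\end{equation}
Then the function $g=\inf_t\{Q_t+8L\,d(\cdot,\gamma_t)^2\}$ satisfies, for all $s,x,y$,
\begin{equation}\label{glued}
|(g-Q_s)(y)-(g-Q_s)(x)|\le43L\,\big(d(x,\gamma_s)+d(x,y)\big)\,d(x,y).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s,x,y$, and put $d_t=d(x,\gamma_t)$ and $e=d(x,y)$. By \eqref{whitney},
\[
|(Q_t-Q_s)(x)|\le L(d_s+d_t)^2+L(d_s+d_t)d_s\le4L(d_s^2+d_t^2).
\]
If $Q_t(x)+8Ld_t^2\le Q_s(x)+8Ld_s^2$, it follows that $d_t^2\le3d_s^2$. So the infimum defining $g(x)$ may be restricted to the indices with $d_t\le2d_s$. For those indices $d(\gamma_s,\gamma_t)\le3d_s$, and
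\[
(g-Q_s)(y)\le(Q_t-Q_s)(x)+3Ld_se+8L(d_t^2+4d_se+e^2).
\]
Taking the infimum gives $(g-Q_s)(y)-(g-Q_s)(x)\le L(35d_s+8e)e$. Now exchange $x$ and $y$, and use $d(y,\gamma_s)\le d_s+e$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\gamma_s\in\PP$, and let $(Q_s)$ be a bounded family in $\EE$ satisfying \eqref{whitney}. There are polynomials $\phi_N$, numbers $e_N\to0$ and a constant $c$ such that
\[
|h^{\phi_N}_s(\nu,a)-h^{Q_s}_s(\gamma_s,a)|\le c\,\big(W_2(\nu,\gamma_s)+\sqrt{e_N}\big)
\]
for all $N$, $s\in I$, $\nu\in\KK$ and $a\in U$.
\end{lemma}

\begin{proof}
\textbf{1.} Let $\zeta_i$ be independent random vectors with a common smooth density supported in the unit ball. Let $Y_i$ be independent of each other and of the $\zeta_i$, with law $\nu$. For a bounded continuous $\psi\colon\PP\to\R$, put
\[
\sigma^N(\nu)=\frac1N\sum_{i=1}^N\delta_{Y_i+\zeta_i/N},\qquad\psi^N(\nu)=\mathbb E\,\psi(\sigma^N(\nu)).
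\]
Integration in the $\zeta_i$ is a mollification on $\R^{nN}$, so $\psi^N$ is a polynomial. We take $\phi_N=g^N$, where $g$ is the function from Lemma~\ref{lem:glue}. It is bounded because $d\le1$, and continuous by \eqref{glued}.

The functions $\nu\mapsto\mathbb E\,d(\sigma^N(\nu),\nu)$ tend to zero pointwise by the law of large numbers. They are $2$-Lipschitz for $W_2$, as one sees by sampling an optimal plan. Hence their maxima $e_N\le1$ over the compact set $\KK_{MT+C}$ tend to zero. Here $C$ is the bound on $\xi$ in Lemma~\ref{lem:incr}.

\textbf{2.} Fix $(s,\nu,a)$ and take $Y,\xi$ from \eqref{dirder}. Let $(Y_i,\xi_i)$ be independent copies of $(Y,\xi)$. For $\tau\in[0,1]$, put
\[
\nu_\tau=[Y+\tau\xi]\in\KK_{MT+C},\qquad\sigma_\tau=\frac1N\sum_i\delta_{Y_i+\tau\xi_i+\zeta_i/N}.
\]
Then $\psi^N(\nu_\tau)=\mathbb E\,\psi(\sigma_\tau)$ and $d(\sigma_\tau,\sigma_0)\le C\tau$. Apply \eqref{glued} with $x=\sigma_0$ and $y=\sigma_\tau$, take expectations, divide by $\tau$, and let $\tau\to0$. We obtain
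\[
\big|h^{(g-Q_s)^N}_s(\nu,a)\big|\le c\,\mathbb E\,d(\sigma_0,\gamma_s)\le c\,\big(W_2(\nu,\gamma_s)+e_N\big).
\]

\textbf{3.} Let $z(\tau)=\mathbb E\,Q_s(\sigma_\tau)-Q_s(\nu_\tau)$. Then $|z|\le ce_N$ on $[0,1]$. Each realization of $\sigma_\tau$ has the form $[\tilde Y+\tau\tilde\xi]$ with step functions $\tilde Y,\tilde\xi$ and $\|\tilde\xi\|_\infty\le C$. By the definition of $\EE$, it follows that $|z(\tau)-z(0)-\tau z'(0)|\le c\tau^2$. Choosing $\tau=\sqrt{e_N}$, we get
\[
\big|h^{Q_s^N}_s(\nu,a)-h^{Q_s}_s(\nu,a)\big|=|z'(0)|\le c\sqrt{e_N}.
\]
Finally, $|h^{Q_s}_s(\nu,a)-h^{Q_s}_s(\gamma_s,a)|\le cW_2(\nu,\gamma_s)$ by \eqref{hlip}. The three estimates add up to the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

Since $\UU_\epsilon(\epsilon\phi)=\UU_1(\phi)$, we may take $\epsilon=1$. By Lemmas~\ref{lem:flow} and~\ref{lem:comp}, we may assume that $v=u[r^0]$ with $r^0$ bounded. Put $Z=\gamma^v(I)$, and decrease $\eta$ so that the $2\eta$-neighborhood of $Z$ lies in $O$.

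\medskip\noindent\textbf{1. An auxiliary problem.}
Let $\ell_0$ be a cutoff equal to $0$ at $\mu^v_T$ and to $1$ at the points of $\KK$ whose $W_2$-distance from $\mu^v_T$ is at least $\eta$. Let $\beta$ be a cutoff defined in the same way with $Z$ in place of $\mu^v_T$. For $\delta>0$, put $b=\beta+\delta$ and minimize
\[
\Theta[r]=\ell_0(\gamma^r_T)+\int_Ib(\gamma^r_t)\,\rho(r_t)\,dt,\qquad r\in L^2(I;R).
\]
A minimizing sequence is bounded in $L^2(I\times U)$, so a subsequence converges weakly. The corresponding controls converge in $\UU$, and the curves converge uniformly. By convexity of $\rho$, the limit $r$ is a minimizer. Write $\gamma=\gamma^r$, $\Gamma=\Gamma^{u[r]}$ and $\rho_t=\rho(r_t)$.

We have $\Theta[r]\le\Theta[r^0]=\delta\int_I\rho(r^0_t)\,dt$. A curve ending at distance at least $\eta$ from $\mu^v_T$ costs at least $1$. A curve reaching distance $2\eta$ from $Z$ costs at least $\eta/C$, by \eqref{speed}. So we can fix $\delta$ such that
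\[
W_2(\gamma_T,\mu^v_T)<\eta,\qquad\gamma(I)\subset O .
\]
It now suffices to approximate $\gamma$ uniformly by switching curves of damped comparison controls. Below, constants $c$ may depend on all the objects fixed so far.

\medskip\noindent\textbf{2. The cost-to-go.}
Put $\lambda(s,t)=|\int_s^t\rho_\tau\,d\tau|$ and
\[
P_s=\ell_0\circ\Gamma_{s,T}+\int_s^T\rho_\tau\,b\circ\Gamma_{s,\tau}\,d\tau .
\]
By Lemma~\ref{lem:flow}, the family $(P_s)$ is bounded in $\EE$. For $s\le t$, the flow property and \eqref{exact} give
\[
P_s-P_t=\int_s^t\big(h^{P_t}_\tau(\cdot,r_\tau)+\rho_\tau b\big)\circ\Gamma_{s,\tau}\,d\tau .
\]
Since $\int r_\tau\,d\pi\le\rho_\tau$, estimate \eqref{hlip} yields
\begin{equation}\label{Plip}
\Lip(P_s-P_t)\le c\lambda(s,t).
\end{equation}

\medskip\noindent\textbf{3. Two consequences of minimality.}
Replace $r$ on $[s,t]$ by a constant $r'\in R$, and let $\gamma'$ be the resulting curve. Minimality gives
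\begin{equation}\label{compare}
0\le P_t(\gamma'_t)-P_t(\gamma_t)+\int_s^t\big(b(\gamma'_\tau)\rho(r')-b(\gamma_\tau)\rho_\tau\big)\,d\tau .
\end{equation}
For $r'=0$ we have $\gamma'_t=\gamma_s$. As $b\ge\delta$, we obtain the chord-arc inequality
\begin{equation}\label{chord}
\lambda(s,t)\le c\,d(\gamma_s,\gamma_t).
\end{equation}

For general $r'$, express $P_t(\gamma'_t)$ and $P_t(\gamma_t)$ in \eqref{compare} by \eqref{exact}, starting from the common point $\gamma_s$. On $[s,t]$ we have $W_2(\gamma'_\tau,\gamma_\tau)\le C(t-s)$. By \eqref{hlip} and \eqref{Plip}, replacing $\gamma'_\tau$ by $\gamma_\tau$ and $P_t$ by $P_\tau$ changes the integral by $o(t-s)$ as $t\downarrow s$. Therefore
\[
\int_s^t\Big(h^{P_\tau}_\tau(\gamma_\tau,r'-r_\tau)+b(\gamma_\tau)\big(\rho(r')-\rho_\tau\big)\Big)d\tau\ge o(t-s).
\]
Apply Lebesgue's differentiation theorem for each $r'$ in a countable dense subset of $R$. It shows that $r_s$ minimizes $h^{P_s}_s(\gamma_s,\cdot)+b(\gamma_s)\rho$ over $R$ for a.e. $s$.

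\medskip\noindent\textbf{4. Compatibility.}
Define
\[
m_s=\int_0^s\frac{h^{P_\tau}_\tau(\gamma_\tau,r_\tau)}{b(\gamma_\tau)}\,d\tau,\qquad
Q_s=m_s+\frac{P_s-P_s(\gamma_s)}{b(\gamma_s)} .
\]
The family $(Q_s)$ is bounded in $\EE$, and the conclusion of Step 3 reads
\begin{equation}\label{rQ}
r_s=\Pi\big(-h^{Q_s}_s(\gamma_s,\cdot)-1\big)\quad\text{for a.e. }s .
\end{equation}
By \eqref{speed}, $|b(\gamma_t)-b(\gamma_s)|\le c\lambda(s,t)$. Together with \eqref{Plip}, this gives $\Lip(Q_t-Q_s)\le c\lambda(s,t)$. Next, $Q_s(\gamma_s)=m_s$, so \eqref{exact} gives, for $s$ and $t$ in either order,
\[
(Q_t-Q_s)(\gamma_s)=(m_t-m_s)-\big(Q_t(\gamma_t)-Q_t(\gamma_s)\big)=\int_s^th^{Q_\tau-Q_t}_\tau(\gamma_\tau,r_\tau)\,d\tau .
\]
By \eqref{hlip}, the absolute value of this integral is at most $c\lambda(s,t)^2$. In view of \eqref{chord}, both conditions \eqref{whitney} hold.

\medskip\noindent\textbf{5. Convergence.}
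Let $\phi_N$ be the polynomials from Lemma~\ref{lem:smooth}. Let $u[r^N]\in\UU_1(\phi_N)$, with switching curve $\gamma^N$. The projection $\Pi$ is $1$-Lipschitz. Hence \eqref{stab}, \eqref{damped} and \eqref{rQ} give
\[
W_2(\gamma^N_t,\gamma_t)\le c\int_0^t\|r^N_s-r_s\|_{L^2_\pi}\,ds\le c\int_0^t\big(W_2(\gamma^N_s,\gamma_s)+\sqrt{e_N}\big)\,ds,
\]
with $c$ independent of $N$. By Gr\"onwall's lemma, $\gamma^N\to\gamma$ uniformly. \qed

\section{Proofs of the criteria}\label{sec:crit}

Theorem~\ref{thm:univ} supplies a datum whose feedback improves any non-optimal control. To violate \eqref{crit}, we must also arrange that $\phi-\ell$ is nearly maximal at the start of the switching curve and nearly minimal at its end.

\begin{proposition}\label{prop:violate}
Let $\ell\in\DD$, let $O$ be open, and let $v\in\UU$ satisfy $\gamma^v(I)\subset O$. Suppose that $0<\eta<\II[\bar u]-\II[v]$. There is a number $B$ with the following property. For every $\epsilon\ge0$ there exist $\phi\in\DD$ and $u\in\UU_\epsilon(\phi)$ such that $\gamma^u(I)\subset O$ and
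\begin{gather*}
\Res^\phi[u]-\osc_\KK(\phi-\ell)\ge\II[\bar u]-\II[v]-3\eta,\\
\sup|\phi-\ell|\le\epsilon B+2\osc_O\ell+\eta .
\end{gather*}
\end{proposition}

\begin{proof}
\textbf{1. The basic rule.}
By Theorem~\ref{thm:univ}, there is $\phi_0\in\DD$ such that the control in $\UU_1(\phi_0)$ has cost below $\II[v]+\eta$ and its switching curve lies in $O$. Put $B=\osc_{\PP}\phi_0$, $\Lambda=\osc_O\ell$ and $h=h^{\phi_0}$. We call
\[
\hat r_t(\nu)=\Pi(-h_t(\nu,\cdot)-1)
\]
the \emph{basic rule}. It decreases $\phi_0$ at the rate $V_t(\nu)=-h_t(\nu,\hat r_t(\nu))$, which is Lipschitz in $\nu$ uniformly in $t$. Comparison with $r=0$ gives $V_t\ge\rho(\hat r_t)$. By \eqref{speed}, along the basic rule
\begin{equation}\label{drop}
W_2(\gamma_s,\gamma_t)\le C\big(\phi_0(\gamma_s)-\phi_0(\gamma_t)\big),\qquad s\le t .
\end{equation}

\textbf{2. Inserting a steep step.}
Suppose that a curve $\gamma$ follows the basic rule on $[t_0,T]$, where $t_0<T$. Suppose also that $m(t)=\phi_0(\gamma_t)$ has a negative derivative at $t_0$. For $\delta>0$, let $\chi$ be a smooth nondecreasing function, equal to $0$ below $m(t_0)-\delta$ and to $\Lambda$ above $m(t_0)$.

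We modify the control from $t_0$ until $\phi_0$ reaches the level $m(t_0)-\delta$. During this \emph{fast phase} we use:
\begin{itemize}
\item if $\epsilon>0$, the $\epsilon$-damped rule of $\epsilon\phi_0+\chi\circ\phi_0$, that is, $r=\Pi(-\kappa h-1)$ with $\kappa=1+\chi'(\phi_0)/\epsilon\ge1$;
\item if $\epsilon=0$, an undamped comparison control of $\phi_0$, which exists by Lemma~\ref{lem:comp}.
\end{itemize}
Afterwards we return to the basic rule. Let $\tilde\gamma$ be the new curve.

In the fast phase, $\phi_0$ decreases at a rate of at least $V_t(\tilde\gamma_t)$. For $\epsilon=0$ this follows from minimality. For $\epsilon>0$ it follows from the monotonicity of $\Pi$, which gives $(\kappa-1)\int h\,(r-\hat r)\,d\pi\le0$. Both curves have bounded speed, so in this phase
\[
\phi_0(\tilde\gamma_t)\le m(t)+c(t-t_0)^2,
\]
with $c$ independent of $\delta$ and $\chi$. Since $m'(t_0)<0$, the phase lasts for a time $O(\delta)$. After it, both curves follow the same Lipschitz rule. By \eqref{stab} and Gr\"onwall's lemma, $\tilde\gamma\to\gamma$ uniformly as $\delta\to0$.

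\textbf{3. Two steps.}
Along the curve from Step 1, the function $m$ is Lipschitz and nonincreasing. It is nonconstant by \eqref{drop}, because the endpoints of the curve have different costs. So there are times $t_0<T$ with $m'(t_0)<0$ and $m(0)-m(t_0)$ arbitrarily small. Insert a step $\chi_0$ at such a time.

If this step is narrow enough, the new curve ends strictly below its lower level. For the new function $m$, there are then times $t_1<T$ after the fast phase with $m'(t_1)<0$ and $m(t_1)-m(T)$ arbitrarily small. Insert a second step $\chi_1$ at such a time.

Let $u$ be the final control, and put $\gamma=\gamma^u$. By \eqref{drop} and Step 2, the choices can be made so that:
\begin{itemize}
\item $\gamma(I)\subset O$ and $\II[u]<\II[v]+\eta$;
\item $|\ell(\gamma_t)-\ell(\gamma_0)|<\eta$ until the first fast phase ends;
\item $|\ell(\gamma_t)-\ell(\gamma_T)|<\eta$ once the second fast phase begins.
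\end{itemize}
Put $\phi_1=\epsilon\phi_0+\chi_0\circ\phi_0+\chi_1\circ\phi_0$. Then $h^{\phi_1}=(\epsilon+\chi_0'(\phi_0)+\chi_1'(\phi_0))\,h$. Since $\phi_0(\gamma_t)$ is nonincreasing, $\chi_i'(\phi_0(\gamma_t))$ vanishes outside the corresponding fast phase. Hence $u\in\UU_\epsilon(\phi_1)$. This includes the case $\epsilon=0$, where $h^{\phi_1}_t(\gamma_t,\cdot)=0$ outside the fast phases.

\textbf{4. Truncation.}
Let $\psi=\phi_1-\ell-(\phi_1-\ell)(\gamma_0)$. The function $\phi_1(\gamma_t)$ is nonincreasing and drops by at least $\Lambda$ in each fast phase. Thus $\psi(\gamma_t)<\eta$ until the first phase ends, and $\psi(\gamma_t)\le-\Lambda+\osc_O\ell=0$ afterwards. Symmetrically, $\psi(\gamma_t)>\psi(\gamma_T)-\eta$ for all $t$. So the compact set $\psi(\gamma(I))$ lies in the interval $J=(\psi(\gamma_T)-\eta,\eta)$, which contains $0$.

Choose a smooth function $\theta\colon\R\to J$ equal to the identity near $\psi(\gamma(I))$, and put $\phi=\ell+\theta\circ\psi\in\DD$. Along $\gamma$ we have $h^\phi=h^{\phi_1}$. Hence $u\in\UU_\epsilon(\phi)$, and by \eqref{res},
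\[
\Res^\phi[u]=\II[\bar u]-\II[u]-\psi(\gamma_T)=\phi_1(\gamma_0)-\phi_1(\gamma_T)\le\epsilon B+2\Lambda .
\]
The function $\phi-\ell$ takes values in $J$, so its oscillation is at most $2\eta-\psi(\gamma_T)$. This gives the first inequality. Since $\II[u]<\II[\bar u]$, we also have $0\le-\psi(\gamma_T)\le\epsilon B+2\Lambda$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{res}, every $\phi\in\DD$ and $u\in\UU$ satisfy
\begin{equation}\label{easy}
\Res^\phi[u]-\osc_\KK(\phi-\ell)\le\II[\bar u]-\II[u].
\end{equation}
So the right-hand side of \eqref{gap} does not exceed the left-hand side.

For the converse, first let $\ell\in\DD$. If $\bar u$ is optimal, take $\phi=\ell$ and any $u\in\UU_\epsilon(\ell)$, for which $\Res^\ell[u]\ge0$. Otherwise apply Proposition~\ref{prop:violate} with $O=\PP$ and an optimal $v$, and let $\eta\to0$.

If $\ell$ is replaced by $\ell'$, each side of \eqref{gap} changes by at most $2\max_\KK|\ell-\ell'|$. Since $\DD$ is dense in $C(\KK)$, the identity holds for all continuous $\ell$.
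\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The maps $\bar\Phi_{t,T}$ are uniformly bi-Lipschitz. Hence $\bar u$ is a strong local minimizer if and only if it is optimal among the controls with $\gamma^v(I)\subset O$, for some open neighborhood $O$ of $\bar\mu_T$. The first assertion now follows from \eqref{easy} and Proposition~\ref{prop:violate}.

For the second, choose $O$ with $\osc_O\ell<\alpha/4$. Suppose that some $v$ with $\gamma^v(I)\subset O$ has lower cost than $\bar u$. Apply Proposition~\ref{prop:violate} with small $\eta$, and then with $\epsilon=0$ or with small $\epsilon>0$. This yields a violation of \eqref{crit} with $\sup|\phi-\ell|<\alpha$.
\end{proof}

\begin{remark}[The role of damping]\label{rem:damp}
For $\epsilon=0$, condition \eqref{crit} is imposed on all comparison controls, as in \cite{PS25}. The proof uses this freedom, since $\phi_1$ is flat between its two steps. For $\epsilon>0$ there is no such freedom: each $\phi$ produces one control, and a constant datum produces $\bar u$.
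\end{remark}

\section{Varying the initial state}\label{sec:restart}

We now keep the true cost $\ell\in\EE$ and the undamped rule, and vary the initial position. Fix $k\ge1$, the times $t_j=jT/k$, and measures $\nu_0=\vartheta,\nu_1,\dots,\nu_{k-1}$ in $\PP$. Put $w^k=\bar u$. For $j=k-1,\dots,0$, let $w^j=w^{j+1}$ on $[0,t_j)$. On $[t_j,T]$, let $w^j$ be any comparison control for the datum $\ell$, the reference $w^{j+1}$ and the initial position $(t_j,\nu_j)$. We call $w^0$ a \emph{$k$-fold comparison control}. The FNOC says that no $1$-fold comparison control improves $\bar u$.

\begin{theorem}\label{thm:restart}
Assume {\rm(A)}, and let $\ell\in\EE$. If no $k$-fold comparison control has lower cost than $\bar u$, then
\[
\II[\bar u]-\min_\UU\II\le C\|\ell\|_\EE/k,
\]
where $C$ depends only on $M$ and $T$. It suffices to test one such control for each choice of $\nu_1,\dots,\nu_{k-1}$. The order $1/k$ cannot be improved uniformly over bounded subsets of $\EE$, even for $n=1$.
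\end{theorem}

\begin{proof}
\textbf{1.} Let $v$ be optimal and $\nu_j=\mu^v_{t_j}$, $0\le j\le k$. Put $p_j=\ell(\Phi^{w^j}_{t_j,T}\nu_j)$, so that $p_0=\II[w^0]$ and $p_k=\II[v]$.

Fix $j$, and take $w^{j+1}$ as the reference control. Let $\gamma$ and $\gamma'$ be the switching curves of $w^j$ and $v$ for the initial position $(t_j,\nu_j)$. They start at the same point. Moreover, $p_j=\ell(\gamma_T)\le\ell(\gamma_{t_{j+1}})$ and $p_{j+1}=\ell(\gamma'_{t_{j+1}})$. By minimality, \eqref{hlip} and \eqref{stab},
\[
h^\ell_t(\gamma_t,w^j_t)\le h^\ell_t(\gamma_t,v_t)\le h^\ell_t(\gamma'_t,v_t)+C\|\ell\|_\EE\,(t-t_j).
\]
Integration over $[t_j,t_{j+1}]$ gives $p_j\le p_{j+1}+C\|\ell\|_\EE/k^2$. Summing over $j$ proves the bound.

\textbf{2.} Let $n=T=1$, $F=a\in[-1,1]$, $\vartheta=\delta_0$, $\bar u\equiv0$ and $\ell(\mu)=q(\int x\,d\mu)$. Here $q(0)=0$ and $q'(x)=k^{-1}\sin(4\pi kx)$, except that the positive values of $q'$ on $[\frac12,1]$ are halved. Then $\|\ell\|_\EE$ is bounded independently of $k$. Also $q\ge0$ on $(-\infty,\frac12]$, and $q(1)=-1/(4\pi k)$.

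During one run, the mean of $\gamma_t$ moves continuously and $q$ does not increase along it. Every interval of length $1/(2k)$ contains a subinterval on which $q$ increases strictly. So the mean advances by at most $1/(2k)$. Its displacement equals $\int_I\int_Ua\,d(w^j_t-w^{j+1}_t)\,dt$, whatever $\nu_j$ is. After $k$ runs, $\int_I\int_Ua\,dw^0_t\,dt\le\frac12$. Hence $\II[w^0]\ge0=\II[\bar u]$, whereas $\min\II\le-1/(4\pi k)$.
\end{proof}

\section{Conclusions}

\subsection{Summary. Scope and limitations}

The FNOC of \cite{PS25} is one member of the family of inequalities \eqref{crit}. The whole family characterizes global optimality and measures the optimality gap exactly. It involves only the transport equation of the tested control. No convexity, controllability or nondegeneracy is required, and the cost need not be differentiable.

The family is infinite-dimensional, and our proof does not give an efficient way to find a datum that violates it. The criterion is a structural result, with no claim about computational complexity.

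\subsection{Open directions}

We do not know whether Theorem~\ref{thm:univ} holds for $\epsilon=0$ with the conclusion required of \emph{every} comparison control; compare Remark~\ref{rem:damp}. We have also not treated the abstract metric setting of \cite[Section~4]{PS25}. Lemma~\ref{lem:glue} is valid there, but the rest of the argument uses invertible flows and a way to smooth Lipschitz functions.

\appendix

\section{Proofs related to Section~\ref{sec:mf}}\label{app}

\subsection{Proof of Lemma~\ref{lem:flow}}

\textbf{1.} Let $\phi\in\DD$ and $\mu_\tau=(1-\tau)[X]+\tau[Y]$. Then $W_2(\mu_\tau,[X])\le\|Y-X\|_2$, and
\begin{equation}\label{mv}
\phi([Y])-\phi([X])=\int_0^1\!\!\int_0^1\big\langle\bm\nabla\phi\big(\mu_\tau,X+s(Y-X)\big),Y-X\big\rangle\,ds\,d\tau .
\end{equation}
Hence $\phi\in\EE$, with $\nabla\phi(X)=\bm\nabla\phi([X],X)$.

For $\phi\in\EE$, the bounds on $\phi$ and $\nabla\phi$ give $\Lip\phi\le2\|\phi\|_\EE$. Next, combine the expansions for the pairs $(X,Y)$, $(Y,Y+\xi)$ and $(X,Y+\xi)$, where $\|\xi\|_2=\|Y-X\|_2$. This gives
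\begin{equation}\label{gradlip}
\|\nabla\phi(Y)-\nabla\phi(X)\|_2\le6\|\phi\|_\EE\|Y-X\|_2 .
\end{equation}

\textbf{2.} Consider a map $S\colon\HH\to\HH$ and linear operators $A(X)$ on $\HH$. Call the pair $(S,A)$ \emph{regular} if
\begin{gather*}
\|S(Y)-S(X)\|_2\le C\|Y-X\|_2,\qquad\|A(X)\xi\|_p\le C\|\xi\|_p\quad(p=1,2,\infty),\\
\|(A(Y)-A(X))\xi\|_2\le C\|Y-X\|_2\|\xi\|_\infty,\\
\|S(Y)-S(X)-A(X)(Y-X)\|_1\le C\|Y-X\|_2^2 .
\end{gather*}
Put $\hat F_t(X,a)=F_t(X,[X],a)$ and
\[
B_t(X,a)\xi=DF_t(X,[X],a)\xi+\int_0^1\bm DF_t\big(X,[X],a,X(\omega)\big)\xi(\omega)\,d\omega .
\]
Apply the mean value theorem in $x$, and \eqref{mv} in $\mu$. By (A), the Taylor remainder of $\hat F_t$ is bounded pointwise by $C(|Y-X|+\|Y-X\|_2)^2$. Likewise, $|(B_t(Y,a)-B_t(X,a))\xi|\le C(|Y-X|+\|Y-X\|_2)\|\xi\|_\infty$. So the pair $(\hat F_t(\cdot,a),B_t(\cdot,a))$ is regular, and so is its average over $u_t$.

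\textbf{3.} Let $S^u_{s,t}$ be the flow of $\dot X=\hat F_t(X,u_t)$ in $\HH$. Then $[S^u_{s,t}X]=\Phi^u_{s,t}([X])$. Write $X_t=S^u_{s,t}X$ and $Y_t=S^u_{s,t}Y$, and let $A^u_{s,t}(X)$ be the propagator of $\dot\xi=B_t(X_t,u_t)\xi$.

The pair $(S^u_{s,t},A^u_{s,t})$ is regular. The first two bounds follow from Gr\"onwall's lemma and the Picard series. For the other two, note that $(A^u_{s,t}(Y)-A^u_{s,t}(X))\xi$ and $Y_t-X_t-A^u_{s,t}(X)(Y-X)$ solve the same linear equation with zero initial value. The respective sources are
\[
\big(B_t(Y_t,u_t)-B_t(X_t,u_t)\big)A^u_{s,t}(Y)\xi
\quad\text{and}\quad
\hat F_t(Y_t,u_t)-\hat F_t(X_t,u_t)-B_t(X_t,u_t)(Y_t-X_t).
\]
By Step 2, they have the required bounds in $L^2$ and $L^1$, respectively.

It follows that $\Phi^u_{s,t}$ is $C$-Lipschitz. It also follows that $\|\phi\circ\Phi^u_{s,t}\|_\EE\le C\|\phi\|_\EE$, with gradient $A^u_{s,t}(X)^*\nabla\phi(X_t)$. Indeed, the $L^1$ remainder is paired with the bounded function $\nabla\phi(X_t)$, and the adjoint of an operator bounded in $L^1$ is bounded in $L^\infty$.

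\textbf{4.} Let $u^j\to u$ in $\UU$. The integrals $\int_s^t\hat F_\tau(X_\tau,u^j_\tau-u_\tau)\,d\tau$ tend to zero pointwise on $[0,1]$, hence in $\HH$ by dominated convergence. They are equi-Lipschitz in $t$, so the convergence is uniform in $t$. Gr\"onwall's lemma gives $S^{u^j}_{s,t}X\to X_t$ uniformly in $t$. \qed

\subsection{Proof of Lemma~\ref{lem:incr}}

Write $\bar S$ and $\bar A$ for the objects associated with $\bar u$. Put
\[
G_t(Y,a)=\bar A_{t,T}(X)\,\hat F_t(X,\delta_a-\bar u_t),\qquad X=\bar S_{T,t}Y .
\]
The map $G$ is Carath\'eodory. By regularity, $\|G_t(Y,a)\|_\infty\le C$, and $G_t(\cdot,a)$ is $C$-Lipschitz on $\HH$. The gradient formula in Step 3 gives
\[
h^\phi_t([Y],a)=\langle\nabla\phi(Y),G_t(Y,a)\rangle .
\]
This proves \eqref{dirder} and, with \eqref{gradlip}, also \eqref{hlip}.

Let $X_t$ be a trajectory of $S^u$, and put $Y_t=\bar S_{t,T}X_t$. The law of $Y_t$ evolves by $\Gamma^u$. We claim that
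\begin{equation}\label{ode}
\dot Y_t=G_t(Y_t,u_t).
\end{equation}
For $t'=t+\Delta$ we have, in $L^2$,
\[
X_{t'}-\bar S_{t,t'}X_t=\int_t^{t'}\hat F_\tau(X_\tau,u_\tau-\bar u_\tau)\,d\tau+O(\Delta^2).
\]
Expanding $\bar S_{t',T}$ at $X_{t'}$, we obtain, in $L^1$,
\[
Y_{t'}-Y_t=\int_t^{t'}\bar A_{t',T}(X_{t'})\,\hat F_\tau(X_\tau,u_\tau-\bar u_\tau)\,d\tau+O(\Delta^2).
\]
Now $\bar A_{\tau,T}(X_\tau)=\bar A_{t',T}(\bar S_{\tau,t'}X_\tau)\,\bar A_{\tau,t'}(X_\tau)$ and $\bar A_{\tau,t'}(X_\tau)=\id+O(\Delta)$. By regularity and the boundedness of $F$, the last integrand therefore differs from $G_\tau(Y_\tau,u_\tau)$ by $O(\Delta)$ in $L^2$. Summing over partitions with mesh tending to zero proves \eqref{ode} in integral form.

Formula \eqref{exact} is the chain rule along \eqref{ode}. Estimate \eqref{stab} follows from Gr\"onwall's lemma for \eqref{ode}, with optimally coupled initial values. \qed

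\end{document}
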